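# Model selection in S-estimation with adversarial outliers: the exact worst-case penalty for definable models

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalized S-scale criterion (PSC) of Preminger and Sakata selects among regression models fitted by S-estimation. Their consistency theory concerns uncontaminated samples. When competing models fit equally well, it also requires smoothness, compact parameter sets and at least partial identification.

We let an adversary who has seen the data replace $m=o(T)$ of the $T$ observations, and we use a smooth loss that is constant outside a bounded interval. The existing consistency results survive if the difference between penalties also dominates $m$. Our main result treats finitely many models that are definable in an o-minimal structure, one of which is correct. It needs no compactness, continuity or identifiability of the models. It assumes that the errors have tight conditional laws with a well separated location and a stable scale, and that the regressors satisfy a finite-lag domination condition. Almost surely, the spurious improvement in fit of a model with $p$ parameters is then at most $(1+o(1))\Pi(pL_T,m)$. Here $\Pi$ is given by a variational formula, and $L_T$ is a multiple of $\log T$ that equals $\log T$ for independent regressors. For every admissible i.i.d. error law and every limit of $m/\log T$, some definable models come arbitrarily close to $\Pi(p\log T,m)$. In that setting, $\Pi$ is the exact worst-case minimal penalty, constants included.

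**Keywords:** Robust model selection; adversarial contamination; minimal penalty; loss of identification

**JEL classification:** C22, C52

## 1. Introduction

A researcher turns to S-estimation (Rousseeuw and Yohai 1984, Sakata and White 2001) because some observations may have nothing to do with the relationship under study. The same concern applies to the choice of a model. Little is gained from a resistant estimate if a handful of bad records can decide how many regressors or regimes it contains.

Preminger and Sakata (2007), henceforth PS, propose to minimize the penalized S-scale criterion (PSC). They prove that it selects the best and most parsimonious model. Their sharpest result, Proposition 3 of their paper, concerns a model nested in a partially identified one. It gives weak consistency when the difference between the penalties diverges, and strong consistency when that difference dominates $\log\log T$.

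Two questions remain. First, the theory does not allow the sample to be tampered with, and the evidence for resistance to outliers comes from simulations with fat-tailed errors. Second, it requires compact parameter sets, twice differentiable regression functions, and a Jacobian that is nonsingular uniformly in the unidentified parameters. Threshold and break models are not differentiable. In a smooth transition model, the Jacobian is singular when a redundant transition is flat or coincides with another.

In this paper we address both questions. We first extend the four general propositions of PS to samples with $m$ replaced observations, and show that a penalty of order $m$ cannot be avoided. We then drop compactness, smoothness and identification, and ask only that the models be definable in an o-minimal structure. Any model built from finitely many arithmetic operations, exponentials, logarithms and inequalities qualifies. Assuming that one model is correct, and under conditions on the errors and regressors, we obtain a sufficient penalty in explicit form (Proposition 3). For i.i.d. errors and independent regressors, we show that it cannot be reduced by any constant factor over this class of models (Proposition 4).

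Consistency of information criteria on uncontaminated data is treated by Sin and White (1996), and robust criteria by Machado (1993) and Müller and Welsh (2005). For unidentified models, Gassiat and van Handel (2013) find that $\log\log T$ is the minimal order of the penalty, for i.i.d. likelihoods under entropy conditions. Mendes (2026) proves weak consistency of penalized least squares with dependent data, using exponential moments and a linear representation of the redundant directions. Those two papers let the number of models be unbounded or growing, which we do not, but neither allows contamination. For bounded losses, the closest result we know is that of Fearnhead and Rigaill (2019). They obtain weak consistency in a change point model with a penalty $C\log T$ whose constant is unspecified. Robust risk bounds and criteria that account for complexity and outliers up to constants appear in Baraud et al. (2017) and She et al. (2021). We know of no earlier result that determines the constants jointly in the dimension and the number of outliers.

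Several ingredients of our proofs are borrowed. Sample compression is due to Littlestone and Warmuth (1986), and we use the o-minimal compression theorem of Johnson and Laskowski (2010). Dagan et al. (2019) apply compression under another form of dependence. Our condition on the regressors is a relative of the smoothed data condition in Block et al. (2024). The exponential moment condition that defines our threshold is a truncated version of the central condition of van Erven et al. (2015), and the truncation resembles Huber's (1965) censoring of likelihood ratios. The lower bound builds on the argument of Erdős and Rényi (1970).

Section 2 sets out the framework. Section 3 extends the results of PS to contaminated samples. Section 4 contains the main result and its converse. Section 5 gives two applications, and section 6 concludes. Definitions and proofs are in the appendices.

## 2. General framework

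The sample consists of rows $(Y_t,X_t)$, $t=1,\dots,T$. There are finitely many models, and model $k$ is a family of regression functions $\{\mu_k(\cdot,\theta):\theta\in\Theta_k\}$. Until section 4, $X_t$ may be any object, including the date and the whole past.

**Assumption 1**

The function $\rho$ is even and twice continuously differentiable, with $\rho(0)=0$. For some $c>0$, $\rho'>0$ on $(0,c)$ and $\rho=\bar\rho$ on $[c,\infty)$. The constant $M$ lies in $(0,\bar\rho)$.

The standard example is Tukey's function $\rho(u)=\bar\rho\,[1-(1-u^2/c^2)_+^3]$. PS use it in all their examples, although their theory also admits functions that never reach their supremum. Define

$$h_{k,T}(\theta,s)=\frac1T\sum_{t=1}^T\rho\Big(\frac{Y_t-\mu_k(X_t,\theta)}{s}\Big),\qquad \hat S_{k,T}=\inf\{s>0:\ h_{k,T}(\theta,s)<M\text{ for some }\theta\in\Theta_k\}. \tag{1}$$

Thus $\hat S_{k,T}$ is the infimum of the S-scale over model $k$, and it need not be attained. Given penalties $c_{k,T}$, the selected model minimizes

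$$PSC_{k,T}=T\log\hat S_{k,T}+c_{k,T}. \tag{2}$$

Write $\chi(u)=u\rho'(u)$ and $\bar\chi=\max\chi$. We often use the identity

$$-\frac{\partial h_{k,T}(\theta,s)}{\partial\log s}=\frac1T\sum_{t=1}^T\chi\Big(\frac{Y_t-\mu_k(X_t,\theta)}{s}\Big)\in[0,\bar\chi]. \tag{3}$$

Outliers follow the replacement model of Donoho and Huber (1983). An *$m$-contamination* is any sample that differs from the clean one in at most $m$ rows. Both the positions and the new values may depend on the entire clean sample, and they may be chosen afresh for each $T$. In an autoregression with $d$ lags, one corrupted observation alters at most $d+1$ rows. The quantities in (1) and (2) refer to the contaminated sample, and a superscript "cl" marks their clean values.

We call the PSC method *strongly consistent for model $k^*$ against $m_T$ outliers* if, almost surely for all large $T$, $k^*$ is the unique minimizer of (2) for every $m_T$-contamination. It is *weakly consistent* if this holds on events whose probability tends to one.

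## 3. The consistency of the PSC method under contamination

We begin with a result that allows misspecified and non-nested models. It requires only that the clean scales be nondegenerate, in the sense that for constants $0<s_-<s_+$ and $\delta>0$,

$$\inf_\theta h^{\rm cl}_{k,T}(\theta,s_-)\ge M+\delta,\qquad \inf_\theta h^{\rm cl}_{k,T}(\theta,s_+)\le M-\delta. \tag{4}$$

**Proposition 1:** *Suppose assumption 1 holds.*

*(i) There is a constant $C$, depending only on $\rho,s_-,s_+$ and $\delta$, such that under (4), every $m$-contamination with $m\le\delta T/(2\bar\rho)$ satisfies $T|\log\hat S_{k,T}-\log\hat S^{\rm cl}_{k,T}|\le Cm$.*

*(ii) Consider two models for which (4) holds with probability tending to one, and let $m_T=o(T)$.*

*a) Let $r_T>0$. Suppose that on clean data the PSC method is weakly consistent for model 1 whenever $(c_{2,T}-c_{1,T})/r_T\to\infty$. Then it is weakly consistent against $m_T$ outliers whenever $(c_{2,T}-c_{1,T})/(r_T+m_T)\to\infty$.*

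*b) Suppose that on clean data it is weakly consistent for model 2 for all penalties of order $o(T)$. Then the same is true against $m_T$ outliers.*

*Both statements hold for strong consistency if (4) holds almost surely for all large $T$.*

Under assumption 1, the hypotheses of each of Propositions 1–4 of PS imply (4) in the required sense. Their assumption 3(b) gives an $\alpha>0$ such that the probability of a residual exceeding $\alpha$ in modulus is uniformly larger than $M/\bar\rho$. This yields the first inequality in expectation, with $s_-=\alpha/c$. Their uniform integrability condition 3(c) yields the second in expectation, for large $s_+$. Their uniform laws of large numbers, 4(b) or 6(b), transfer both to the sample. Their four propositions therefore extend to contaminated data, with $r_T$ equal to $T^{1/2}$, $(T\log\log T)^{1/2}$, $1$ or $\log\log T$ as appropriate.

The extra term $m_T$ is needed even in the most regular problem.

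**Proposition 2:** *Suppose assumption 1 holds. Let $X_t=(x_t,z_t)$, let model 1 be $\{\theta'x:\theta\in\Theta_1\}$, and let model 2 be $\{\theta'x+\beta z:\theta\in\Theta_1,\ |\beta|\le1\}$. If $\hat S^{\rm cl}_{1,T}>0$ and $1\le m<TM/\bar\rho$, then some $m$-contamination satisfies*

$$T\log(\hat S_{1,T}/\hat S_{2,T})>m\bar\rho/\bar\chi .$$

For Tukey's function, $\bar\rho/\bar\chi=9/8$. At $T=1000$, the Schwarz-type penalty of PS charges $\frac12\log T\approx3.45$ for one regressor. Four replaced rows can therefore force an irrelevant regressor into the model, even when the estimator has a 50% breakdown point. The proofs of Propositions 1 and 2 are finite sample versions of arguments familiar from maximum bias theory (Martin et al. 1989).

## 4. Model selection without identification, smoothness or compactness

We now look for the exact size of the required penalty. The following assumptions concern the clean data. Let $\{\mathcal F_t\}_{t\ge0}$ be a filtration, where $\mathcal F_t$ represents what is known just before $Y_t$ is observed. Put $w(a)=\min(a^2,1)$.

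**Assumption 2**

We have $Y_t=\mu_0(X_t)+s_0u_t$, where $\mu_0$ is a Borel function, $s_0>0$, $X_t\in\mathbb R^q$ is $\mathcal F_t$-measurable, and $u_t$ is $\mathcal F_{t+1}$-measurable.

a) The conditional law of $u_t$ given $\mathcal F_t$ belongs almost surely to a tight family $\mathcal P$. For some $\gamma>0$,

$$\int[\rho(u-a)-\rho(u)]\,dF(u)\ge\gamma w(a)\qquad\text{for all }a\in\mathbb R,\ F\in\mathcal P.$$

b) Almost surely, $\sum_{t\le T}(\rho(u_t)-M)=o(\sqrt{T\log T})$ and $T^{-1}\sum_{t\le T}\chi(u_t)\to b$, for a constant $b>0$.

**Assumption 3**

There are an integer $d\ge1$, a constant $\lambda\ge0$ and an adapted sequence of random vectors $V_t$ with the following properties. For $t\le0$, $V_t$ is $\mathcal F_0$-measurable.

a) $X_t$ is a Borel function of $(t,V_t,\dots,V_{t-d+1})$.

b) There are Borel sets $B_N$ such that, almost surely, $V_1,\dots,V_N\in B_N$ for all large $N$.

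c) There are nonrandom measures $\nu_{t,N}$ of total mass at most $H_N$, where $1\le H_N\le N^{\lambda+o(1)}$, such that $P(V_t\in U\cap B_N\mid\mathcal F_{t-1})\le\nu_{t,N}(U)$ for $1\le t\le N$ and all Borel sets $U$.

**Assumption 4**

For each $k$, $\Theta_k$ is a nonempty subset of $\mathbb R^{p_k}$ with $p_k\ge1$. The function $\mu_k$ is the restriction of a function on $\mathbb R^q\times\mathbb R^{p_k}$ that is definable in an o-minimal structure (see appendix A).

Assumption 2 says that $\mu_0$ is the conditional location and $s_0$ the scale measured by $\rho$. It demands neither moments nor symmetry. For i.i.d. errors, part b) reduces to $E\rho(u_t)=M$ and $b=E\chi(u_t)>0$, by the law of the iterated logarithm. If these errors are independent of $\mathcal F_t$ and have a symmetric density that is strictly decreasing on $(0,\infty)$, then part a) holds as well (Lemma C3). Conditional heteroskedasticity is allowed, but tightness excludes unbounded conditional volatility.

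Assumption 3 takes the place of stationarity and mixing. We set

$$L_T=(1+d\lambda)\log T .$$

Suppose first that $X_t$ is independent of $\mathcal F_{t-1}$, with any distribution, possibly degenerate or varying with $t$. Take $V_t=X_t$ and let $\nu_{t,N}$ be its law. Then $L_T=\log T$.

Consider next an autoregression with $d$ lags, started from constants or in the infinite past. Suppose that the errors have uniformly bounded conditional densities and that $\sup_tE|Y_t|^\alpha<\infty$ for some $\alpha>0$. Take $V_t=Y_{t-1}$ and $B_N=\{|v|^\alpha\le N\log^2N\}$, and let $\nu_{t,N}$ be a multiple of Lebesgue measure on $B_N$, or a point mass for a constant initial value. The Borel–Cantelli lemma gives part b), so we may take $\lambda=1/\alpha$. If all moments are bounded, $\lambda$ can be arbitrarily small, and Proposition 3 below holds with $L_T=\log T$.

Assumption 4 covers linear, threshold, break and smooth transition models, and neural networks of fixed architecture with logistic or piecewise linear activation. The parameters may range over the whole Euclidean space.

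We now define the threshold. Let $\xi_a(u)=\rho(u)-\rho(u-a)$ be the fall in the loss when a fitted value is moved by $a$. Let

$$\mathcal C=\Big\{(A,\zeta)\in(0,\infty)\times[0,\infty):\ \int\exp\Big(\frac{\max\{\xi_a,-\zeta\}}{A}\Big)dF\le1\ \text{ for all }a\in\mathbb R,\ F\in\mathcal P\Big\}. \tag{5}$$

For $L,m\ge0$, put

$$\Gamma(L,m)=\inf_{(A,\zeta)\in\mathcal C}(AL+\zeta m),\qquad \Pi(L,m)=\frac{\Gamma(L,m)+\bar\rho\,m}{b}. \tag{6}$$

The formula combines three sources of spurious fit. The term $AL$ comes from searching the model for a pattern in the noise. The term $\zeta m$ comes from deleting the rows that contradict this pattern. The term $\bar\rho m$ comes from inserting rows that only the larger model can fit. Division by $b$ converts a change in loss into a change in log scale.

By Lemma C1, $A_*=\Gamma(1,0)$ and $\zeta_*=\Gamma(0,1)$ are positive and finite, and

$$\frac{A_*L+(\bar\rho+\zeta_*)m}{b}\le\Pi(L,m)\le\frac{A_*L+2\bar\rho m}{b}. \tag{7}$$

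Let $S^0_T$ be the S-scale of the contaminated sample at the true function $\mu_0$. The distance of model $k$ from the truth is measured on the clean regressors by

$$\Delta_{k,T}=\inf_{\theta\in\Theta_k}\sum_{t=1}^Tw\Big(\frac{\mu_k(X_t,\theta)-\mu_0(X_t)}{s_0}\Big).$$

**Proposition 3:** *Suppose assumptions 1–4 hold, and let $\eta>0$. There are constants $\epsilon_0,\gamma_0,C>0$ such that, almost surely for all large $T$, the following two inequalities hold for every $k$, every $m\le\epsilon_0T$ and every $m$-contamination.*

*(i)* $\ T\log(S^0_T/\hat S_{k,T})\le(1+\eta)\,\Pi(p_kL_T,m)$.

*(ii)* $\ T\log(\hat S_{k,T}/S^0_T)\ge\gamma_0\Delta_{k,T}-C(L_T+m)$.

*(iii) Consequently, suppose that model $k^*$ contains $\mu_0$ and that $m_T\le\epsilon_0T$. Suppose also that, almost surely for all large $T$, each $k\ne k^*$ satisfies either*

$$c_{k,T}-c_{k^*,T}>(1+\eta)\,\Pi(p_kL_T,m_T) \tag{8}$$

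*or*

$$\gamma_0\Delta_{k,T}>C(L_T+m_T)+c_{k^*,T}-c_{k,T}. \tag{9}$$

*Then the PSC method is strongly consistent for model $k^*$ against $m_T$ outliers.*

Condition (8) eliminates the larger models, whether or not they nest model $k^*$. Condition (9) eliminates the smaller, incorrect ones. It holds, for example, if $\Delta_{k,T}$ grows linearly while $m_T$ and the penalties are $o(T)$. A small positive fraction of outliers is also permitted by the proposition.

The function $\Pi$ depends on the error law, but that law need not be known. By (7), the penalty $c_{k,T}=p_k\omega_T$ satisfies (8) for all $p_k>p_{k^*}$ whenever $\omega_T/(\log T+m_T)\to\infty$.

The next result shows that the factor $1+\eta$ in (8) cannot be replaced by any constant smaller than one.

**Proposition 4:** *Suppose assumptions 1 and 2 hold with $X_t=t$, $\mu_0=0$ and i.i.d. errors with law $F$, where $\mathcal P=\{F\}$. Let model 1 consist of $\mu_0$ alone. Let $p\ge1$ and $\eta\in(0,1)$, and let the integers $m_T=o(T)$ satisfy $m_T/\log T\to r\in[0,\infty]$.*

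*Then there is a model 2 with $p$ parameters that contains $\mu_0$, satisfies assumption 4, and has the following property. Almost surely for all large $T$, some $m_T$-contamination satisfies*

$$T\log(\hat S_{1,T}/\hat S_{2,T})\ge(1-\eta)\,\Pi(p\log T,m_T).$$

*In particular, if nonrandom penalties satisfy $c_{2,T}-c_{1,T}<(1-\eta)\Pi(p\log T,m_T)$ infinitely often, the PSC method is not even weakly consistent for model 1 against $m_T$ outliers.*

Assumption 3 holds here with $L_T=\log T$, so the upper and lower bounds match. They do so for every admissible $\rho$ and $F$, every dimension and every limit $r$. The threshold is asymptotic to $A_*p\log T/b$ when $r=0$, and to $(\bar\rho+\zeta_*)m_T/b$ when $r=\infty$.

This is a worst-case statement over models. A particular model can need less, as the results of PS show for smooth models and clean data. We do not claim that the factor $1+d\lambda$ is sharp when $\lambda>0$.

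## 5. Some applications

Our first application is the choice of the number of regimes in a smooth transition autoregression, the leading example of PS. Let $X_t=(Y_{t-1},\dots,Y_{t-d})'$, let $G$ be the logistic function, and for $k=1,\dots,\bar k$ let

$$\mu_k(x,\theta)=\beta_1'x+\sum_{j=2}^kG(\phi_{0j}+\phi_{1j}x_1)\,\beta_j'x,\qquad\theta\in\mathbb R^{p_k}. \tag{10}$$

Flat, coincident and arbitrarily steep transitions are all allowed. We impose the following conditions.

(A1) The process $Y_t=\mu_0(X_t)+\varepsilon_t$ is stationary and ergodic, and $E|Y_t|^\alpha<\infty$ for some $\alpha>0$.

(A2) The errors are i.i.d. and independent of the past. Their density is bounded, symmetric, and strictly decreasing on $(0,\infty)$.

(A3) Model $k^*\le\bar k$ is the smallest that contains $\mu_0$. If $k^*>1$, then $\mu_0(X_t)$ is not a limit in probability of variables of the form $\mu_{k^*-1}(X_t,\theta)$.

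(A4) The penalties and $m_T$ are $o(T)$. For some $\eta>0$, all $k\ge2$ and all large $T$,
$$c_{k,T}-c_{k-1,T}\ge(1+\eta)\,\Pi\big(p_k(1+d/\alpha)\log T,\ m_T\big).$$

**Proposition 5:** *Under assumption 1 and (A1)–(A4), the PSC method is strongly consistent for model $k^*$ against $m_T$ outliers.*

The second part of (A3) is automatic when $k^*=2$, the case studied by PS. Indeed, a limit in probability of linear functions of $X_t$ is linear, $X_t$ has a positive density, and $\mu_0$ is continuous. PS assume six moments, compact parameter sets, uniform nonsingularity and clean data. Proposition 5 needs one moment of any positive order and none of the other three conditions. The price is a penalty of order $\log T+m_T$.

Our second application shows that the $\log T$ term matters in an ordinary model without any contamination. For normal errors, the efficiency of the S-estimator is

$$\mathrm{eff}=\frac{\operatorname{var}(u_t)\,[E\rho''(u_t)]^2}{E[\rho'(u_t)^2]}.$$

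**Proposition 6:** *Suppose assumption 1 holds, the $Y_t$ are i.i.d. $N(0,\sigma^2)$, and there is no contamination. Let model 1 be the zero function, and let model 2 be the temporary level shift $\theta_3 1\{\theta_1\le t<\theta_2\}$ with $\theta\in\mathbb R^3$. Then, almost surely,*

$$\liminf_{T\to\infty}\frac{T\log(\hat S_{1,T}/\hat S_{2,T})}{\log T}\ge\frac{A_*}{b}\ge\frac1{\mathrm{eff}} .$$

*If $\mathrm{eff}<2/3$, the Schwarz-type penalty, for which $c_{2,T}-c_{1,T}=\frac32\log T$, almost surely selects the spurious shift for all large $T$.*

With Tukey's function and $M/\bar\rho=1/2$, the efficiency is about $0.287$ (Rousseeuw and Yohai 1984). The Schwarz-type penalty is then too small by a factor of more than two.

## 6. Conclusion

A high breakdown point does not by itself make the PSC method resistant to outliers. The penalty must grow in proportion to the number of observations that may have been replaced. With that adjustment, the consistency results of PS carry over to contaminated samples.

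When one candidate is correct and assumptions 1–3 hold, definability can replace compactness, smoothness and identification. For i.i.d. errors and independent regressors, the smallest penalty difference that works for all definable models with $p$ parameters is $\Pi(p\log T,m_T)$, to first order.

We have not determined the exact threshold when all models are misspecified, when conditional volatility is unbounded, or for autoregressions with polynomial tails. A growing number of candidate models is also outside our results.

## Appendix A (Definitions and standard results)

**a) Definability.** A *structure* on the real field assigns to each $n$ a Boolean algebra of subsets of $\mathbb R^n$. These algebras contain the semialgebraic sets and are closed under Cartesian products and coordinate projections. Their members are called *definable*, and a function is definable if its graph is. The structure is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals.

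We use three facts about o-minimal structures (van den Dries 1998, chapters 1 and 3). A set described from definable sets by logical connectives and quantifiers over the reals is definable. Definable sets are Borel. In a definable family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded. The structure generated by the exponential function is o-minimal (Wilkie 1996).

**b) Hoeffding's lemma.** If $|Z|\le z$, then $\log Ee^Z\le EZ+z^2/2$.

**c) The Gibbs variational formula.** For bounded measurable $f$,

$$\log\int e^fdF=\max_Q\Big\{\int f\,dQ-\int\log\frac{dQ}{dF}\,dQ\Big\},$$

where $Q$ ranges over the probability measures for which $\log(dQ/dF)$ is bounded.

**d) The uniform ergodic theorem** (Adams and Nobel 2010, Theorem 1). Consider a countable family of Borel subsets of $\mathbb R^q$ with finite Vapnik–Chervonenkis (VC) dimension. Along any stationary ergodic process, the relative frequencies of these sets converge to their probabilities, uniformly over the family and almost surely.

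## Appendix B (Proofs)

### Proof of Proposition 1

i) Fix $\theta$, and let $e_t$ be the clean residuals. Suppose that $s\in[s_-,s_+]$ and $h^{\rm cl}_{k,T}(\theta,s)\le M+\delta/2$. By (4), the numbers $\rho(e_t/s_-)-\rho(e_t/s)\in[0,\bar\rho]$ have average at least $\delta/2$. Hence a fraction at least $\delta/(4\bar\rho)$ of them are at least $\delta/4$.

For these $t$, we have $\rho(e_t/s_-)\ge\delta/4$ and $\rho(e_t/s)\le\bar\rho-\delta/4$. Thus $|e_t|/s$ lies in a fixed compact subset of $(0,c)$, on which $\chi$ is positive. The slope in (3) is therefore at least some $b_0=b_0(\rho,s_-,s_+,\delta)>0$.

For $|M'-M|\le\delta/2$, let $S(M')$ be the clean scale (1) with $M'$ in place of $M$. By (4), it lies in $[s_-,s_+]$. Take $M_1<M_2$ in this range and $s>S(M_2)$, and choose $\theta$ with $h^{\rm cl}_{k,T}(\theta,s)<M_2$. Put $s'=s\exp\{(M_2-M_1)/b_0\}$. Either $s'>s_+$, or the slope bound gives $h^{\rm cl}_{k,T}(\theta,s')<M_1$. In both cases $S(M_1)\le s'$. Hence

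$$0\le\log S(M_1)-\log S(M_2)\le(M_2-M_1)/b_0 .$$

Contamination changes $h_{k,T}$ by at most $\epsilon=m\bar\rho/T$, so $S(M+\epsilon)\le\hat S_{k,T}\le S(M-\epsilon)$. The claim follows with $C=\bar\rho/b_0$.

ii) By part i), contamination changes $PSC_{1,T}-PSC_{2,T}$ by at most $2Cm_T$. For a), apply the clean result with the penalty difference halved. The other half eventually exceeds $2Cm_T$. For b), apply the clean result with $c_{2,T}$ replaced by $c_{2,T}+2Cm_T+1$. ∎

### Proof of Proposition 2

Let $\Sigma(\theta,s)=\sum_{t>m}\rho((Y_t-\theta'x_t)/s)$, and put

$$s_1=\inf\{s:\ \Sigma(\theta,s)+m\bar\rho<TM\text{ for some }\theta\in\Theta_1\}.$$

Then $0<\hat S^{\rm cl}_{1,T}\le s_1<\infty$. Replace each of the first $m$ rows by $(Y,x,z)=(y^*,0,z^*)$, where $y^*>cs_1$. At every scale $s\le s_1$, each new row has loss $\bar\rho$ under model 1. Hence $\hat S_{1,T}\ge s_1$.

Choose $s>s_1$ so close to $s_1$ that

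$$s':=s\exp\Big\{-\frac{m\bar\rho}{(T-m)\bar\chi}\Big\}<s_1\exp\Big\{-\frac{m\bar\rho}{T\bar\chi}\Big\}.$$

Choose $\theta$ with $\Sigma(\theta,s)<TM-m\bar\rho$. The slope bound in (3), applied to $T-m$ rows, gives $\Sigma(\theta,s')<TM$.

The parameter $(\theta,\beta)$ with $\beta=y^*/z^*$ fits the new rows exactly. As $z^*\to\infty$, its total loss at scale $s'$ tends to $\Sigma(\theta,s')$. Thus $\hat S_{2,T}\le s'$ for large $z^*$. ∎

### Three lemmas

From now on we divide the responses and regression functions by $s_0$, so that $s_0=1$. The first lemma is the compression theorem of Johnson and Laskowski (2010). We include a proof of the form that we need.

**Lemma B1.** *Let $W_1,\dots,W_l\subset\mathbb R^p\times\mathbb R^n$ be definable in an o-minimal structure. There are finitely many rules $j=1,\dots,J$, each consisting of definable sets $W_{j,1},\dots,W_{j,l}\subset(\mathbb R^n)^{p+1}$, with the following property. For every $\theta\in\mathbb R^p$ and every nonempty finite $Z\subset\mathbb R^n$, there are a rule $j$ and points $z_1,\dots,z_p\in Z$ such that*

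$$(\theta,z)\in W_i\iff(z,z_1,\dots,z_p)\in W_{j,i}\qquad\text{for all }z\in Z,\ i\le l.$$

*Proof.* We use induction on $p$, for all $l$ and $n$ at once. The case $p=0$ is trivial.

Write $\theta=(\theta',\tau)$ with $\tau\in\mathbb R$. The fibres $W_i(\theta',z)=\{y:((\theta',y),z)\in W_i\}$ have a uniformly bounded number of boundary points. Among the boundary points of all fibres with $z\in Z$, let $\tau_0$ be the largest that does not exceed $\tau$. If it exists, it is the $i_1$-th boundary point of $W_{i_0}(\theta',z_p)$, for some $i_0$, $i_1$ and $z_p\in Z$. Otherwise choose $z_p\in Z$ arbitrarily.

For every $z\in Z$ and $i\le l$, the fibre $W_i(\theta',z)$ contains $\tau$ if and only if it contains

- the point $\tau_0$, in the case $\tau=\tau_0$;
- some interval $(\tau_0,\tau_0+\epsilon)$, in the case $\tau>\tau_0$;
- some half-line $(-\infty,y)$, in the case where $\tau_0$ does not exist.

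There are finitely many choices of the case and of $(i_0,i_1)$. For each choice, these $l$ conditions are definable in $(\theta',(z,z_p))$. Apply the induction hypothesis to them, with the finite set $Z\times\{z_p\}$. ∎

The points chosen in Lemma B1 may lie in the future of a given observation. The next lemma bounds the cost of looking at them.

**Lemma B2.** *Suppose assumptions 2 and 3 hold. Let $I\subset\{1,\dots,N\}$ and $V_I=(V_i)_{i\in I}$. For $t\le N$, let $\Phi_t(v,\omega,u)\ge0$ be jointly measurable with respect to the Borel sets in $(v,u)$ and $\mathcal F_t$ in $\omega$. Assume that $\int\Phi_t(v,\omega,u)\,dF(u)\le1$ for all $v$, $\omega$ and $F\in\mathcal P$, and that $\Phi_t\equiv1$ if $t+1\in I$. Put $\Lambda_t(v)=\Phi_t(v,\omega,u_t)$. Then, for $x>1$,*

$$P\Big(V_1,\dots,V_N\in B_N,\ \max_{T\le N}\prod_{t\le T}\Lambda_t(V_I)\ge x\Big)\le H_N^{|I|}/x .$$

*Proof.* We first show by induction on $|I|$ that

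$$E\Big[\prod_{i\in I}1\{V_i\in B_N\}\prod_{t\le N}\Lambda_t(V_I)\Big]\le H_N^{|I|}. \tag{B.1}$$

For $I=\emptyset$, this follows by successive conditioning. Otherwise let $i=\max I$ and $I'=I\setminus\{i\}$. Since $V_I$ is $\mathcal F_i$-measurable, successive conditioning removes the factors with $t\ge i$ without decreasing the expectation. The factor with $t=i-1$ equals one.

The random functions $\Lambda_t(\cdot)$ with $t\le i-2$ and the vector $V_{I'}$ are $\mathcal F_{i-1}$-measurable. By assumption 3(c), the left side of (B.1) is therefore at most

$$\int E\Big[\prod_{j\in I'}1\{V_j\in B_N\}\prod_{t\le i-2}\Lambda_t(V_{I'},v_i)\Big]\,\nu_{i,N}(dv_i).$$

The induction hypothesis, applied for each fixed $v_i$, gives (B.1).

Now, for each $v$, replace $\Phi_t$ by one at all dates after the product $\prod_{t\le T}\Lambda_t(v)$ first reaches $x$. The modified functions satisfy the same hypotheses. Apply (B.1) to them and use Markov's inequality. ∎

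Put $\xi(u,a,s)=\rho(u/s)-\rho((u-a)/s)$. Let $C_\rho$ denote constants that depend only on $\rho$. The functions $\rho$, $\rho'$ and $\chi$ are bounded and Lipschitz, so for $s\in[1/2,2]$,

$$|\xi|+|\partial_s\xi|\le C_\rho\min(|a|,1),\qquad|\partial_a\xi|\le C_\rho. \tag{B.2}$$

Fix a model $k$, and write $p=p_k$ and $f_t=f_t(\theta)=\mu_k(X_t,\theta)-\mu_0(X_t)$.

**Lemma B3.** *Suppose assumptions 1–4 hold. Let $(A_0,\zeta_0)\in\mathcal C$ and $\eta>0$. There are constants $\gamma_1,\delta,C_1>0$ such that, almost surely for all large $T$, all $\theta$ and all $|s-1|\le\delta$,*

$$\sum_{t\le T}\max\{\xi(u_t,f_t,s),-\zeta_0-\eta\}\le(A_0+\eta)pL_T-\gamma_1\sum_{t\le T}w(f_t)+C_1T(s-1)^2 .$$

*Proof.* We round $f_t$ to two grids. The coarse grid has few enough points to give the right leading constant. The correction from the coarse to the fine grid is small enough to be controlled at a much larger exponential rate.

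*Step 1: a strict form of (5).* With $A_1$ as in Lemma C1(a), let

$$(A,\zeta)=(1-\beta)(A_0,\zeta_0)+\beta(A_1,\bar\rho).$$

Take $\beta\in(0,1)$ so small that $A\le A_0+\eta/3$ and $\zeta\le\zeta_0+\eta$. Note that $\zeta>0$. Put $\psi=\max\{\xi,-\zeta\}$ and $\kappa=\beta\gamma/2$. The convexity in Lemma C1(a) gives

$$\int\exp\Big\{\frac{\psi(u,a,1)+\kappa w(a)}{A}\Big\}dF(u)\le1\qquad(a\in\mathbb R,\ F\in\mathcal P). \tag{B.3}$$

It suffices to bound $\sum_t\psi(u_t,f_t,s)$. Put $K=12/\eta$.

*Step 2: the grids.* Constants $R\ge\max(4c,1)$ and $\delta\le1/2$ are chosen in step 3. Let $N$ be large. The coarse grid $\mathcal A$ consists of zero and those numbers $\pm R(1+\delta)^{-j}$, $j\ge0$, whose modulus is at least $1/N$. Its smallest positive element $a_{\min}$ is at most $2/N$. The fine grid $\mathcal A'$ consists of $\mathcal A$ and the multiples of $1/N$ whose modulus lies in $[a_{\min},R]$. Thus $|\mathcal A|=O(\log N)$ and $|\mathcal A'|=O(N)$.

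Let $\bar a$ and $\tilde a$ be the roundings of $a$ towards zero in $\mathcal A$ and $\mathcal A'$. The coarse rounding of $\tilde a$ is $\bar a$, and

$$|\tilde a-\bar a|\le\delta|\bar a|,\qquad w(\bar a)\ge\tfrac14w(a)-N^{-2},\qquad|a-\tilde a|\le2/N\ \text{ if }|a|\le R.$$

Let $\tilde s$ be the rounding of $s$ towards one in $1+\mathbb Z/N$. For $a\in\mathcal A'$, define

$$D(u,a,s)=\psi(u,a,s)-\psi(u,\bar a,1)+2\bar\rho\,1\{|a|=R,\ |u|>R/2\}.$$

For all real $u$ and $a$ and all $|s-1|\le\delta$,

$$\psi(u,a,s)\le\psi(u,\bar a,1)+D(u,\tilde a,\tilde s)+C_\rho/N. \tag{B.4}$$

If $|a|\le R$, this follows from (B.2). If $|a|>R$ and $|u|\le R/2$, then $|u-a|$ and $|u-\tilde a|$ are both at least $2c$. Hence $\xi(u,a,s)=\xi(u,\tilde a,s)$, and (B.2) applies again. In the remaining case the indicator suffices, because $|\psi|\le\bar\rho$.

*Step 3: the correction is small.* We claim that $R$, $\delta$ and $C_1$ can be chosen independently of $N$ so that

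$$\int\exp\big\{K\big[D(u,a,s)-\tfrac\kappa2w(\bar a)-C_1(s-1)^2\big]\big\}\,dF(u)\le1 \tag{B.5}$$

for all $a\in\mathcal A'$, $|s-1|\le\delta$ and $F\in\mathcal P$. By (B.2), we can fix $a_0\in(0,1/2)$ such that $|\xi(u,a,s)|\le\zeta$ whenever $|a|\le2a_0$ and $s\in[1/2,2]$.

Suppose that $|\bar a|>a_0$. Then $D\le C_\rho R\delta+2\bar\rho\,1\{|u|>R/2\}$, so

$$\log\int e^{KD}dF\le KC_\rho R\delta+e^{2K\bar\rho}\sup_{F\in\mathcal P}F(|u|>R/2).$$

Using tightness, choose $R$ large and then $\delta$ small, so that the right side is at most $K\kappa a_0^2/2$. This gives (B.5).

Suppose instead that $|\bar a|\le a_0$. Then the truncation and the indicator are inactive, so $D=\xi(u,a,s)-\xi(u,\bar a,1)$. By (B.2), $|D|\le C_\rho\delta|\bar a|$. Taylor's formula reads

$$\xi(u,a,s)=\frac as\,\rho'\Big(\frac us\Big)-\frac{a^2}{s^2}\int_0^1(1-y)\,\rho''\Big(\frac{u-ya}{s}\Big)dy .$$

Assumption 2(a) implies $\int\rho'\,dF=0$. Since $\rho''$ has compact support, it follows that $|\int\rho'(u/s)\,dF|\le C_\rho|s-1|$. The compact support and uniform continuity of $\rho''$ also show that the second-order terms at $(a,s)$ and $(\bar a,1)$ differ by at most $\varpi(\delta)\bar a^2$, uniformly in $u$. Here $\varpi$ depends only on $\rho$, and $\varpi(\delta)\to0$ as $\delta\to0$. By Hoeffding's lemma,

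$$\frac1K\log\int e^{KD}dF\le C_\rho|\bar a||s-1|+\big[\varpi(\delta)+KC_\rho\delta^2\big]\bar a^2 .$$

The first term is at most $\frac\kappa4\bar a^2+C_1(s-1)^2$, with $C_1=C_\rho^2/\kappa$. The bracket is at most $\kappa/4$ after decreasing $\delta$. This proves (B.5).

*Step 4: descriptions of the rounded values.* Let $\mathcal G$ be either grid. Apply Lemma B1 to the two relations $\mu_k(x,\theta)\ge y$ and $\mu_k(x,\theta)\le y$, with $z=(x,y)$ and

$$Z=\{(X_t,\mu_0(X_t)+a):\ t\le N,\ a\in\mathcal G\}.$$

Call a tuple $(j,(t_1,a_1),\dots,(t_p,a_p))$ with $j\le J$, $t_i\le N$ and $a_i\in\mathcal G$ a *description*. The descriptions form a nonrandom set of size $J(N|\mathcal G|)^p$.

Each description defines a Borel function $g(x;x_1,\dots,x_p)$ with values in $\mathcal G$, as follows. Apply rule $j$ with $z_i=(x_i,\mu_0(x_i)+a_i)$. Consider the positive $a\in\mathcal G$ for which the rule asserts the first relation at $(x,\mu_0(x)+a)$, and the negative $a\in\mathcal G$ for which it asserts the second. Let $g$ be the one of largest modulus, taking the positive one in a tie and zero if there is none.

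By Lemma B1, for every outcome and every $\theta$ there is a description such that $g(X_t;X_{t_1},\dots,X_{t_p})$ is the rounding of $f_t(\theta)$ in $\mathcal G$, for all $t\le N$.

*Step 5: the union bound.* Fix a description, and let

$$I=\{t_i-l:\ i\le p,\ 0\le l<d\}\cap\{1,\dots,N\}.$$

Then $|I|\le pd$, and $(X_{t_1},\dots,X_{t_p})$ is a function of $V_I$ and of $\mathcal F_0$-measurable variables. Let $g_t(v)$ be $g(X_t;X_{t_1},\dots,X_{t_p})$ with $v$ substituted for $V_I$ in the last $p$ arguments only.

For $t+1\notin I$, let $\Phi_t$ be the integrand of (B.3) at $a=g_t(v)$ if the grid is coarse. If the grid is fine, use the integrand of (B.5) at $a=g_t(v)$ and at one of the $O(N)$ possible values of $\tilde s$. For $t+1\in I$, put $\Phi_t=1$. The hypotheses of Lemma B2 hold in both cases.

Let $n_N$ be the number of products so obtained. It is $O((N\log N)^p)$ for the coarse grid and $O(N^{2p+1})$ for the fine grid. Apply Lemma B2 with $x=n_NH_N^{pd}(\log N)^2$. For each grid, the probabilities of the exceptional events sum to at most $(\log N)^{-2}$, which is summable along the powers of two.

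For $N/2<T\le N$, we have $\log x\le(1+o(1))pL_T$ for the coarse grid and $\log x\le(3+o(1))pL_T$ for the fine grid. The omitted dates number at most $pd$ and contribute $O(1)$. By the Borel–Cantelli lemma and assumption 3(b), almost surely for all large $T$, uniformly in $\theta$ and $s$,

$$\sum_{t\le T}\big[\psi(u_t,\bar f_t,1)+\kappa w(\bar f_t)\big]\le(A+o(1))\,pL_T,$$

$$\sum_{t\le T}\big[D(u_t,\tilde f_t,\tilde s)-\tfrac\kappa2w(\bar f_t)\big]\le\frac4K\,pL_T+C_1T(s-1)^2 .$$

Add these inequalities and use (B.4). Since $A+4/K\le A_0+2\eta/3$, the lemma follows with $\gamma_1=\kappa/8$. ∎

### Proof of Proposition 3

There are finitely many models, so we may fix $k$ in parts i) and ii). Write $\Pi=\Pi(pL_T,m)$. Let $h^0(s)$ be the average loss of the contaminated sample at $\mu_0$. By (3) and assumption 2(b), for $|s-1|\le1/2$,

$$|h^0(1)-M|\le\frac{\bar\rho m}{T}+o\Big(\sqrt{\tfrac{\log T}{T}}\Big),\qquad\Big|-\frac{dh^0(s)}{d\log s}-b\Big|\le C_\rho\Big(|s-1|+\frac mT\Big)+o(1). \tag{B.6}$$

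The $o(\cdot)$ terms hold almost surely and depend only on the clean sample.

i) Fix $\eta_1\in(0,1)$. By Lemma C1(b), there is a finite set $\mathcal C_0\subset\mathcal C$ over which the infimum in (6) is attained up to a factor $1+\eta_1$, for all $(L,m)$. Apply Lemma B3 with $\eta_1$ to each $(A_0,\zeta_0)\in\mathcal C_0$, and take common constants.

Consider $T[h^0(s)-h_{k,T}(\theta,s)]$. An unaltered row contributes $\xi(u_t,f_t,s)$ to it. An altered row contributes at most $\bar\rho$, and

$$\bar\rho\le(\bar\rho+\zeta_0+\eta_1)+\max\{\xi(u_t,f_t,s),-\zeta_0-\eta_1\},$$

where $u_t$ and $f_t$ are the clean values. Sum over $t$ and minimize over $\mathcal C_0$. For all $\theta$ and all $|s-1|\le\delta$, this gives

$$T[h^0(s)-h_{k,T}(\theta,s)]\le(1+\eta_1)b\,\Pi+\eta_1(pL_T+m)-\gamma_1\Delta_{k,T}+C_1T(s-1)^2. \tag{B.7}$$

Put

$$\Omega=(1+\eta_1)b\,\Pi+2\eta_1(pL_T+m),\qquad\tau=(1+\eta_1)\Omega/b .$$

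By (7), $\tau=O(L_T+m)$. By (B.6), we can decrease $\delta$ and choose $\epsilon_0$ so that, for large $T$, $-dh^0/d\log s\ge b/(1+\eta_1)$ on $|s-1|\le\delta$.

For small $\epsilon_0$, (B.6) then shows that $h^0(S^0_T)=M$. It also shows that both $s=S^0_T$ and $s=S^0_Te^{-\tau/T}$ satisfy

$$|s-1|\le C_2m/T+o(\sqrt{\log T/T}),$$

where $C_2$ does not depend on $\epsilon_0$. After decreasing $\epsilon_0$ once more, both values satisfy $|s-1|\le\delta$ and

$$C_1T(s-1)^2\le2C_1C_2^2\epsilon_0m+o(\log T)\le\eta_1(pL_T+m).$$

At both values, therefore, the right side of (B.7) is at most $\Omega-\gamma_1\Delta_{k,T}$.

At $s=S^0_Te^{-\tau/T}$, the slope bound gives $T[h^0(s)-M]\ge\Omega$. Hence $h_{k,T}(\theta,s)\ge M$ for every $\theta$, and so $\hat S_{k,T}\ge s$. That is, $T\log(S^0_T/\hat S_{k,T})\le\tau$. By (7), $pL_T+m$ is at most a fixed multiple of $\Pi$. Thus $\tau\le(1+\eta)\Pi$ if $\eta_1$ was chosen small enough.

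ii) At $s=S^0_T$, the same bound gives $T[h_{k,T}(\theta,S^0_T)-M]\ge y$ for every $\theta$, where $y=\gamma_1\Delta_{k,T}-\Omega$. If $y>0$, then (3) implies $T\log(\hat S_{k,T}/S^0_T)\ge y/\bar\chi$. If $y\le0$, then part i) gives the lower bound $-\tau$. In both cases,

$$T\log(\hat S_{k,T}/S^0_T)\ge y/\bar\chi-\tau .$$

This is the claim, with $\gamma_0=\gamma_1/\bar\chi$.

iii) Since model $k^*$ contains $\mu_0$, we have $\hat S_{k^*,T}\le S^0_T$. Hence

$$PSC_{k,T}-PSC_{k^*,T}\ge T\log(\hat S_{k,T}/S^0_T)+c_{k,T}-c_{k^*,T}.$$

The right side is positive by part i) under (8), and by part ii) under (9). ∎

### Proof of Proposition 4

Write $\Gamma_T=\Gamma(p\log T,m_T)$ and $\Pi_T=\Pi(p\log T,m_T)$. We take $\Theta_2=\mathbb R^p$ and set $\mu_2(\cdot,\theta)=0$ for $\theta\notin[2,\infty)^p$. The remaining values are specified in steps 2 and 3.

*Step 1: reduction.* Suppose that, almost surely for all large $T$, we can find a function $f$ in model 2 and a set $O$ of at most $m_T$ dates with three properties. First, $f(-1)=2c$. Second, $f(t)\ne0$ for only $O(\log T+m_T)$ dates $t\le T$. Third,

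$$\sum_{t\le T,\ t\notin O}\xi_{f(t)}(u_t)\ge(1-\eta/2)\,\Gamma_T. \tag{B.8}$$

Enlarge $O$ to exactly $m_T$ dates by adding dates at which $f$ vanishes. Replace each row in $O$ by $(Y,X)=(2c,-1)$. For $s\le2$, each new row has loss $\bar\rho$ under $\mu_0$ and loss zero under $f$.

By (B.6), $S^0_T\to1$ and $h^0(S^0_T)=M$. Put $s=S^0_T\exp\{-(1-\eta)\Pi_T/T\}$. Then $s\to1$, and (B.6) gives

$$T[h^0(s)-M]=(1-\eta+o(1))\,b\,\Pi_T.$$

Let $h^f(s)$ be the average loss under $f$. By (B.2), passing from scale one to scale $s$ changes the sum in (B.8) by $o(\log T+m_T)=o(\Pi_T)$. Hence

$$T[h^0(s)-h^f(s)]\ge\bar\rho m_T+(1-\eta/2)\Gamma_T-o(\Pi_T)\ge(1-\eta/2-o(1))\,b\,\Pi_T.$$

Thus $h^f(s)<M$ for large $T$, so $\hat S_{2,T}\le s$. Since $\hat S_{1,T}=S^0_T$, this is the desired inequality.

*Step 2: the case $r<\infty$.* By Lemma C1(b), $\Gamma_T\sim\Gamma(1,r/p)\,p\log T$. Lemma C2 supplies triples $(a_j,Q_j,U_j)$ and weights $n_j>0$, $j=1,\dots,J$, whose totals $(g,\ell,e)$ satisfy

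$$g>(1-\eta/4)\Gamma(1,r/p),\qquad\ell<1.$$

If $r>0$, they also satisfy $e<r/p$. If $r=0$, then $J=1$ and $U_1=\emptyset$. Choose $\epsilon>0$ so that the strict inequalities remain true for $g-\epsilon$, $\ell+\epsilon$ and $e+\epsilon$.

For $y\ge2$, let $I_1(y),\dots,I_J(y)$ be consecutive intervals, closed on the left and open on the right, that start at $y$ and have lengths $n_1\log y,\dots,n_J\log y$. Call their union the *window* at $y$. For $\theta\in[2,\infty)^p$, define

$$\mu_2(x,\theta)=2c\,1\{x<0\}+\sum_{i=1}^p\sum_{j=1}^Ja_j\,1\{x\in I_j(\theta_i)\}.$$

This model is definable in the structure generated by the exponential function.

In a given window, *mark* an integer $t\in I_j(y)$ if $u_t\in U_j$. Call the window *good* if it has at most $(e+\epsilon)\log T$ marked dates and the sum of $\xi_{a_j}(u_t)$ over its unmarked dates is at least $(g-\epsilon)\log T$.

For $y\in[T/2,3T/4]$, the interval $I_j(y)$ contains $n_j\log T+O(1)$ integers. Suppose for the moment that the errors in the window are independent, with law $Q_j$ on $I_j(y)$. By the weak law of large numbers, with probability at least $1/2$ for large $T$, the window is good and the log likelihood ratio of this law to the true one is at most $(\ell+\epsilon)\log T$. This holds uniformly in $y$. Changing the measure back shows that the true probability of a good window is at least $\frac12T^{-\ell-\epsilon}$.

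For some $c'>0$, we can form $p$ groups of at least $c'T/\log T$ windows each, such that all the windows are disjoint, start in $[T/2,3T/4]$ and end before $T$. By independence, the probability that some group has no good window is at most

$$p\exp\{-c'T^{1-\ell-\epsilon}/(2\log T)\}.$$

This is summable in $T$. Almost surely for all large $T$, we can therefore take $\theta_1,\dots,\theta_p$ to be the starting points of $p$ disjoint good windows. Let $O$ be the set of their marked dates. It is empty if $r=0$, and it has at most $p(e+\epsilon)\log T\le m_T$ elements if $r>0$. The three properties in step 1 hold.

*Step 3: the case $r=\infty$.* Now $\Gamma_T\sim\zeta_*m_T$. Put $\zeta=(1-\eta/4)\zeta_*$. By Lemma C1(c), there is an $a$ with $\int\max\{\xi_a,-\zeta\}\,dF>0$. With $U=\{\xi_a<-\zeta\}$, this says that

$$\int_{U^c}\xi_a\,dF>\zeta F(U).$$

Moreover $F(U)>0$, because $\int\xi_a\,dF\le0$. For $\theta\in[2,\infty)^p$, define

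$$\mu_2(x,\theta)=2c\,1\{x<0\}+a\,1\{0<x\le\theta_1\}.$$

Take $\theta_1=(1-\eta/8)m_T/F(U)$, which tends to infinity and is $o(T)$. Let $O=\{t\le\theta_1:u_t\in U\}$. By the strong law of large numbers, eventually $|O|\le m_T$, and the sum in (B.8) is at least $(1-\eta/8)(1-\eta/4)\zeta_*m_T$. Again the three properties in step 1 hold. ∎

### Proof of Proposition 5

Define $s_0$ by $E\rho(\varepsilon_t/s_0)=M$. Assumption 2 follows from Lemma C3, the law of the iterated logarithm and the strong law of large numbers. Assumption 3 holds with $\lambda=1/\alpha$, as shown in section 4. The models (10) satisfy assumption 4. For $k>k^*$, (A4) gives (8) with $\eta/2$ in place of $\eta$.

Let $k<k^*$. The models are nested, so by (A3) there is a $\delta>0$ such that each set

$$\{x:|\mu_k(x,\theta)-\mu_0(x)|>\delta\}$$

has probability at least $\delta$. These sets form a definable family. By Lemma B1, they cut out $O(n^{p_k})$ subsets of any $n$ points, so their VC dimension is finite.

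By the uniform ergodic theorem, almost surely for all large $T$, all these sets with rational $\theta$ have relative frequency at least $\delta/2$. By continuity, the infimum that defines $\Delta_{k,T}$ may be taken over rational $\theta$. Hence $\liminf\Delta_{k,T}/T>0$, and (9) holds. Proposition 3(iii) now applies. ∎

### Proof of Proposition 6

Assumption 2 holds by Lemma C3 and the classical limit theorems. Apply the proof of Proposition 4 with $p=1$ and $m_T=0$. On the positive integers, the function used there is constant on one interval and zero elsewhere, so it belongs to the present model 2. Since $\eta$ is arbitrary, the lower limit is at least $A_*/b$.

For fixed $A$, as $a\to0$,

$$\int e^{\xi_a/A}dF=1+\frac{a^2}{2}\Big[\frac{E[\rho'(u_t)^2]}{A^2}-\frac{E\rho''(u_t)}{A}\Big]+o(a^2).$$

If $(A,\zeta)\in\mathcal C$, the left side is at most one. Thus $A_*\ge E[\rho'(u_t)^2]/E\rho''(u_t)$. Gaussian integration by parts gives $b=\operatorname{var}(u_t)\,E\rho''(u_t)$, and so $A_*/b\ge1/\mathrm{eff}$. ∎

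## Appendix C (Properties of the threshold function)

Lemmas C1 and C2 are stated under assumptions 1 and 2. Define

$$\varphi_{F,a}(A,\zeta)=A\log\int\exp(\max\{\xi_a,-\zeta\}/A)\,dF .$$

The set $\mathcal C$ is where all these functions are nonpositive.

Given $F$, a *triple* $(a,Q,U)$ consists of a real number $a$, a law $Q$ with bounded $\log(dQ/dF)$, and a Borel set $U$. We associate with it the three numbers

$$g=\int_{U^c}\xi_a\,dQ,\qquad\ell=\int\log\frac{dQ}{dF}\,dQ,\qquad e=Q(U).$$

By the Gibbs variational formula,

$$\varphi_{F,a}(A,\zeta)=\max_{Q,U}\,(g-A\ell-\zeta e), \tag{C.1}$$

and the maximum is attained with $U=\{\xi_a<-\zeta\}$.

**Lemma C1.**

*a) Each $\varphi_{F,a}$ is convex. There is an $A_1>0$ such that $\varphi_{F,a}(A_1,\bar\rho)\le-\gamma w(a)/2$ for all $a$ and all $F\in\mathcal P$.*

*b) The constants $A_*$ and $\zeta_*$ are positive and finite, and (7) holds. The function $\Gamma$ is continuous and positively homogeneous. For each $\eta>0$, there is a finite $\mathcal C_0\subset\mathcal C$ such that $\min_{\mathcal C_0}(AL+\zeta m)\le(1+\eta)\Gamma(L,m)$ for all $L,m\ge0$.*

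*c) If $0\le\zeta<\zeta_*$, then $\int\max\{\xi_a,-\zeta\}\,dF>0$ for some $a$ and some $F\in\mathcal P$.*

*Proof.* a) Convexity follows from (C.1). By (B.2) and Hoeffding's lemma,

$$\varphi_{F,a}(A,\zeta)\le\int\max\{\xi_a,-\zeta\}\,dF+C_\rho w(a)/A. \tag{C.2}$$

For $\zeta=\bar\rho$, the truncation is inactive and the integral is at most $-\gamma w(a)$. Take $A_1=2C_\rho/\gamma$.

b) Finiteness follows from part a). Since $b>0$, some $F\in\mathcal P$ has a support point $a\ne0$. As $\xi_a(a)>0$, we have $F(\xi_a>0)>0$. The integral in (5) therefore exceeds one for small $A$, whatever the value of $\zeta$. For small $\zeta$, we have $\int\max\{\xi_a,-\zeta\}\,dF>0$, so by Jensen's inequality the integral in (5) exceeds one whatever the value of $A$. Hence $A_*>0$ and $\zeta_*>0$.

The lower bound in (7) is immediate. The upper bound holds because $(A,\zeta)\in\mathcal C$ implies $(A,\bar\rho)\in\mathcal C$.

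As an infimum of linear functions, $\Gamma$ is homogeneous, concave and upper semicontinuous. It is therefore continuous on the segment $L+m=1$, and by homogeneity on the whole quadrant. It is positive on that segment. The relatively open sets $\{AL+\zeta m<(1+\eta)\Gamma(L,m)\}$, indexed by $(A,\zeta)\in\mathcal C$, cover the segment, and a finite subcover gives $\mathcal C_0$.

c) Suppose that all these integrals are nonpositive. Take $\beta>0$ so small that $\zeta'=(1-\beta)\zeta+\beta\bar\rho<\zeta_*$. By convexity in $\zeta$, we have $\int\max\{\xi_a,-\zeta'\}\,dF\le-\beta\gamma w(a)$. Then (C.2) gives $(A,\zeta')\in\mathcal C$ for large $A$, which contradicts $\zeta'<\zeta_*$. ∎

For finitely many triples with positive weights $n_j$, define their *totals* by $(g,\ell,e)=\sum_jn_j(g_j,\ell_j,e_j)$.

**Lemma C2.** *Let $\mathcal P=\{F\}$, $0\le r<\infty$ and $\eta\in(0,1)$. There are finitely many weighted triples whose totals satisfy $g>(1-\eta)\Gamma(1,r)$ and $\ell<1$. If $r>0$, they can be chosen with $e<r$. If $r=0$, one triple with $U=\emptyset$ suffices.*

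*Proof.* Let $r=0$, and take $A\in((1-\eta)A_*,A_*)$. Then $(A,\bar\rho)\notin\mathcal C$, so (C.1) gives a triple with $U=\emptyset$ and $g>A\ell$. Here $\ell>0$, since otherwise $Q=F$ and $g\le0$. Give this triple a weight slightly smaller than $1/\ell$.

Let $r>0$. For $L,m>0$, let $\Psi(L,m)$ be the supremum of $g$ over all totals with $\ell\le L$ and $e\le m$. By (C.1), $0\le\Psi\le\Gamma$. The totals form a convex cone, so $\Psi$ is concave and positively homogeneous. It is also nondecreasing in each argument.

It therefore has a supergradient $(A,\zeta)$ at $(1,r)$ with $A,\zeta\ge0$. By homogeneity,

$$\Psi(1,r)=A+\zeta r,\qquad\Psi(L,m)\le AL+\zeta m\quad\text{for all }L,m>0.$$

Every triple satisfies $g\le\Psi(\ell+\epsilon,e+\epsilon)$ for all $\epsilon>0$, and hence $g\le A\ell+\zeta e$. By (C.1), $(A',\zeta)\in\mathcal C$ for every $A'>A$. Thus $\Gamma(1,r)\le A+\zeta r=\Psi(1,r)$.

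Choose totals that nearly attain $\Psi(1,r)$, and multiply their weights by a factor slightly smaller than one. ∎

**Lemma C3.** *Under assumption 1, if $F$ has a symmetric density that is strictly decreasing on $(0,\infty)$, then $F$ satisfies the inequality in assumption 2(a) for some $\gamma>0$.*

*Proof.* The law $F$ is a mixture of uniform laws on intervals $[-v,v]$, and the mixing law gives positive mass to $v\in(0,c)$. For the uniform law on $[-v,v]$, the derivative of $a\mapsto E\rho(u-a)$ is $[\rho(v+a)-\rho(v-a)]/(2v)$, which is nonnegative for $a\ge0$. The second derivative at zero is $\rho'(v)/v$.

Hence $a\mapsto\int[\rho(u-a)-\rho(u)]\,dF$ is even, vanishes at zero, is nondecreasing on $[0,\infty)$, and has a positive second derivative at zero. It is therefore bounded below by a positive multiple of $w$. ∎
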